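# Almost Everywhere Stability for Parametric Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study programs with a vector parameter in which a Lipschitz function is minimized over a compact convex subset of $R^n$, subject to Lipschitz inequalities and $q\le n$ equalities. No constraint qualification is imposed in the decision variable. We assume a Mangasarian–Fromovitz condition in the parameter only; right-hand side perturbations always satisfy it. Put $d=n-q$. For equalities of class $C^s$, $s\ge1$, the optimal value is continuous at almost every feasible parameter if $s\ge d$ and, when $q\ge2$, also $s\ge1+d/2$. At almost every feasible parameter it is then Hölder with each exponent below $1/(d+1)$, and it is differentiable if $s\ge d+1$. For $q\geq 1$ none of these thresholds can be improved. If there is a single equality and it is affine in the parameter, almost everywhere continuity holds in every dimension, even when the coefficients of the equality are merely continuous. The proof rests on a Nikodym maximal inequality which loses no logarithm when averaged over lengths.

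## Section 1 Introduction

The object of this paper is the family of programs

$$P_t:\qquad \min f(x)\quad\text{s.t.}\quad x\in C;\quad g_i(x,t)\le0,\ i=1,\dots,p;\quad h_j(x,t)=0,\ j=1,\dots,q.$$

Here $t\in R^m$, and $C\subset R^n$ is compact and convex with nonempty interior. The functions $f,g_i$ are locally Lipschitz, and $h=(h_1,\dots,h_q)$ is continuous and differentiable in $t$. We take $q\le n$ and write $d=n-q$. The feasible set, optimal value and optimal solution set are

$$S(t)=\{x\in C\mid g(x,t)\le0,\ h(x,t)=0\},\tag{1}$$
$$V(t)=\min\{f(x)\mid x\in S(t)\},\qquad \min\emptyset=+\infty,\tag{2}$$
$$M(t)=\{x\in S(t)\mid f(x)=V(t)\}.\tag{3}$$

We call $t$ feasible if $S(t)\ne\emptyset$. The following condition is assumed throughout; $g_i^0$ is Clarke's directional derivative.

**(Q)** Whenever $x\in S(t)$, the matrix $D_th(x,t)$ has rank $q$, and there is $v\in R^m$ with $D_th(x,t)v=0$ and $g_i^0(x,t;0,v)<0$ for all active $i$.

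**Remark** Condition (Q) says only that the parameter really moves the constraints. It holds for all constraints of the form $g_i(x)\le t_i$, $h_j(x)=t_{p+j}$, however degenerate they are. Some such condition is needed, since otherwise any closed set can be the set of feasible parameters.

Auslender [2], Gauvin and Dubeau [3], Rockafellar [4] and Gollan [5] estimated directional derivatives of $V$ by multipliers. Shi and Ma [1] took up the class above with $C^1$ equalities, and sought to remove the qualification on the inequalities. Their Theorem 2.1 asserts that feasibility alone implies stability, which includes continuity of $V$. This is not correct at every parameter. For $\min\{-x\mid x\in[-1,1],\ x(x-1)^2\le t\}$ one has $V(0)=-1$, while $V(t)>0$ for small $t<0$. We ask when stability, and differential stability, hold at *almost every* parameter.

Pointwise results such as those above and the recent [6], [7] do not address this. Three kinds of answer are known.

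- Clarke [8] used monotonicity for right-hand side perturbations of inequalities.
- Spingarn and Rockafellar [9] applied Sard's theorem to sufficiently smooth constraints; see also [10]. For the equalities alone this requires $h\in C^{d+1}$, and Whitney's example [13] shows that Sard's theorem fails with less.
- Semialgebraic and definable data are treated in [11], [12].

We find the exact smoothness for the class of [1] under (Q). For nonintegral $s$, $C^s$ means that the derivatives of order $\lfloor s\rfloor$ are locally Hölder with exponent $s-\lfloor s\rfloor$. Put

$$s_0=1\ \ (q=0),\qquad s_0=\max\{1,d\}\ \ (q=1),\qquad s_0=\max\{d,\,1+d/2\}\ \ (q\ge2).\tag{4}$$

For $q\ge1$ and $h\in C^s$ there are three regimes (Theorems 2.1, 5.1 and 6.1).

| Smoothness | Behaviour of $V$ on the feasible parameters |
|---|---|
| $1\le s<s_0$ | may be discontinuous on a set of positive measure |
| $s_0\le s<d+1$ | Hölder a.e. with each exponent below $1/(d+1)$; any exponent above $1/(d+1)$ may fail |
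| $s\ge d+1$ | differentiable a.e. |

Our main result, Theorem 4.1, shows that the threshold for stability disappears for one equality of the form $a(x)\cdot t=b(x)$. Continuity of $a$ and $b$ then suffices, whatever $n$, $m$ and $p$ may be. The obstacle to such a result is Nikodym's set [18], a plane set of positive measure in which each point is the tip of a ray that otherwise avoids the set. It does give a counterexample if an inequality is merely continuous in $x$. We show that Lipschitz inequalities thicken the rays into cusps of polynomial width, and that straight cusps of this kind can reach only a null set.

Two ideas are borrowed besides those credited in Section 3. The separate treatment of corank one and of higher corank appears, for $d=1$, in the study of level sets by Alberti, Bianchini and Crippa [16]. Our examples use nested cubes in the manner of Whitney [13] and Kaufman [17].

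## Section 2 Stability

Let $G=\{(x,t)\mid x\in S(t)\}$ and $\pi(x,t)=t$. The points of $G$ are *feasible pairs*, and those with $x\in M(t)$ are *optimal pairs*. A feasible pair $z$ is *open* if $\pi(G\cap O)$ is a neighbourhood of $\pi(z)$ for every neighbourhood $O$ of $z$.

**Definition 2.1** [1] $P_t$ is *stable* at a feasible parameter $t_0$ if $V$ is continuous at $t_0$, $M$ is closed at $t_0$, and $M(t)\neq\emptyset$ near $t_0$.

**Lemma 2.1** If some optimal pair over $t_0$ is open, then $P_t$ is stable at $t_0$.

**Proof** Since $G$ is closed and $C$ is compact, $V$ is lower semicontinuous. The open pair makes $V$ finite near $t_0$ and upper semicontinuous at $t_0$. Continuity of $V$ and closedness of $G$ then give closedness of $M$. ■

In the rest of this section $h\in C^s$, $s\ge1$. The zeros of $h$ at which $Dh$ has rank $q$ form a $C^s$ manifold $H$ of dimension $N=m+d$. It contains $G$ by (Q). We write $\partial G$ for the boundary of $G$ in $H$.

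The *corank* of $z\in H$ is $c=q-\operatorname{rank}D_xh(z)$. The differential of $\pi|_H$ has kernel $\ker D_xh\times\{0\}$, and hence rank $m-c$. Pairs of corank $0$ are called *regular*. Regularity is the A-constraint qualification of [1].

By a *cone* we mean a nonempty open convex set with $0$ in its closure. A *Lipschitz hypersurface* is a rotated graph of a Lipschitz function. Every cone $K$ contains a small truncated circular cone with vertex $0$, which gives the familiar fact:

$(*)$ If $(\gamma+K)\cap\Gamma=\emptyset$ for all $\gamma\in\Gamma$, and the diameter of $\Gamma$ is small enough in terms of $K$, then $\Gamma$ lies on a Lipschitz hypersurface.

**Lemma 2.2** Let $\psi$ be a $C^1$ parametrization of $H$ near $z_0=\psi(0)\in G$. There are arbitrarily small cones $K\subset R^N$ such that $\psi(\zeta+K)\subset G$ for all $\zeta$ near $0$ with $\psi(\zeta)\in G$. Moreover, $\partial G$ has locally finite Hausdorff measure $\mathcal H^{N-1}$.

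**Proof** Write $z_0=(x_0,t_0)$ and take $x_1\in\operatorname{int}C$. By the rank condition there is $v_1$ with $(x_1-x_0,v_1)\in\ker Dh(z_0)$. Adding a large multiple of the vector $(0,v)$ from (Q), we obtain $w\in\ker Dh(z_0)$ with $x$-component $x_1-x_0$ and with $g_i^0(z_0;w)<0$ for the active $i$.

Let $z\in G$ be near $z_0$, let $w'$ be near $w$, and let $u>0$ be small. Then $z+uw'$ satisfies all the inequalities. Its $x$-component is a convex combination of a point of $C$ and a point near $x_1$, so it lies in $C$.

Write $w=D\psi(0)\hat w$. For $\zeta$ near $0$ and $\hat w'$ near $\hat w$ we have $\psi(\zeta+u\hat w')=\psi(\zeta)+uw'$ with $w'$ near $w$. Thus we may take
$$K=\{u\hat w'\mid 0<u<\varepsilon,\ |\hat w'-\hat w|<\varepsilon\}.$$
Since $\psi(\zeta+K)$ is open in $H$, it misses $\partial G$. The last assertion follows from $(*)$. ■

**Lemma 2.3** For almost every $t$, every regular feasible pair over $t$ is open.

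**Proof** Let $O$ belong to a countable base of open sets, and put $Y=R^m\setminus\operatorname{int}\pi(G\cap O)$. Near a regular pair $(x,t)\in G\cap O$ there is a chart in which $\pi$ is a coordinate projection. By Lemma 2.2, $\operatorname{int}\pi(G\cap O)$ contains $t+K'$ for some cone $K'\subset R^m$. Hence $t$ is not a density point of $Y$. The points of $Y$ which are not density points form a null set. Take the union over $O$. ■

**Lemma 2.4** Let $0<\alpha<1/(d+1)$. For almost every $t$, every pair $z\in G\setminus\partial G$ of corank one over $t$ has the following properties.

(1) For $t'$ near $t$ there is a feasible pair over $t'$ at distance $O(|t'-t|^\alpha)$ from $z$.

(2) Every feasible pair $(x',t')$ near $z$ is at distance $O(|t'-t|^\alpha)$ from a feasible pair over $t$.

**Proof** Near such a pair, permute the parameters and write $t=(\tau,\sigma)\in R^{m-1}\times R$ so that $H$ has a chart $(y,\tau)$, $y\in R^{d+1}$, with $\pi(y,\tau)=(\tau,\varphi(y,\tau))$. Countably many open boxes $Y\times I$ in such charts, with closures in $G$, cover all these pairs. Fix one box.

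For a closed dyadic subbox $Q$ of $\overline Y$, connectedness gives $\varphi(Q,\tau)=[a_Q(\tau),b_Q(\tau)]$. The functions $a_Q,b_Q$ have a Lipschitz constant independent of $Q$. Consider the points $(\tau,\sigma)\in I\times R$ for which $\sigma$ is within $2^{-k/\alpha}$ of $a_Q(\tau)$ or $b_Q(\tau)$ for some $Q$ of generation $k$. They form a set of measure $O(2^{k(d+1-1/\alpha)})$.

By the Borel–Cantelli lemma, almost every $t$ avoids these sets for all large $k$. For such $t$ and $k$, and $|t'-t|\le c2^{-k/\alpha}$ with a fixed $c>0$, every $Q$ of generation $k$ satisfies
$$\sigma\in\varphi(Q,\tau)\iff\sigma'\in\varphi(Q,\tau').$$
Taking the largest admissible $k$ gives (1) and (2). ■

**Lemma 2.5** (Bates and Moreira [14], as stated in [15, Theorem 1.1]) Let $\Phi$ be a $C^s$ map from an open subset of $R^N$ to $R^m$. Suppose that $\operatorname{rank}D\Phi\le r$ on a set $E$ with $\mathcal H^\beta(E)<\infty$, where $0\le r<m$ and $r<\beta\le N$. If $\beta=N$ or $s$ is an integer, then $\mathcal H^{r+(\beta-r)/s}(\Phi(E))=0$. ■

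**Theorem 2.1** Let (Q) hold and $h\in C^{s_0}$. For almost every feasible $t$, each feasible pair over $t$ is either regular, or has corank one and lies outside $\partial G$. Moreover, $P_t$ is stable at almost every feasible $t$.

**Proof** We apply Lemma 2.5 to $\pi|_H$ in countably many charts.

Pairs of corank at least two occur only if $q\ge2$. Their image is null, by the choice $\beta=N$, $r=m-2$, $s=1+d/2$.

If $d\ge1$, the nonregular pairs on $\partial G$ have null image, by Lemma 2.2 and the choice $\beta=N-1$, $r=m-1$, $s=d$. (For $q=0$ there are no such pairs.) If $d=0$, all of $\pi(\partial G)$ is null.

This proves the first assertion. By Lemmas 2.3 and 2.4, for almost every $t$ all the remaining pairs over $t$ are open. Now apply Lemma 2.1. ■

## Section 3 A maximal inequality

For $0<\delta\le1/2$ and a Borel function $F\ge0$ on $R^2$, put

$$\mathcal N_\delta F(\tau,\sigma)=\sup_{|\theta|\le1}\int_\delta^1\frac1{2\delta}\int_{-\delta}^{\delta}F(\tau+u,\sigma+\theta u+y)\,dy\,\frac{du}u .$$

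For one dyadic range of $u$ this is Nikodym's maximal function. Its $L^2$ norm is at most of order $(\log1/\delta)^{1/2}$, and this is sharp for lengths near $1$ [19]. Summing over the ranges gives $(\log 1/\delta)^{3/2}$, which would be useless here. We need the bound $\log1/\delta$, which is the total mass of the weight.

The proof uses Plancherel's theorem and a Sobolev inequality in the direction, a standard device; compare Bourgain [20]. Analogous logarithmic bounds are known for directional singular integrals [21], [22].

**Lemma 3.1** $\|\mathcal N_\delta F\|_2\le c_0\log(1/\delta)\,\|F\|_2$, with an absolute constant $c_0$.

**Proof** By approximation and Fatou's lemma we may take $F\in C_c^\infty$. Let $2^{J-1}<1/\delta\le2^J$.

Choose $0\le\chi\in C_c^\infty(R)$ with $\chi\ge2$ on $[1/2,1]$. Choose a Schwartz function $\psi\ge0$ with $\psi\ge1/2$ on $[-1,1]$ and with spectrum in $[-1,1]$. Put
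$$\tilde F(\tau,\sigma)=\int F(\tau,\sigma+\delta y)\psi(y)\,dy,\qquad A_{i,\theta}\tilde F(\tau,\sigma)=\int\tilde F(\tau+2^{-i}u,\sigma+2^{-i}\theta u)\chi(u)\,du .$$
Then
$$\mathcal N_\delta F\le\sup_{|\theta|\le 1}\sum_{i=0}^{J-1}A_{i,\theta}\tilde F,\qquad \|\tilde F\|_2=O(\|F\|_2).$$
In the dual variables $(\xi,\eta)$, the spectrum of $\tilde F$ lies in $|\eta|\le2^J$. The operator $A_{i,\theta}$ has multiplier $a(2^{-i}(\xi+\theta\eta))$, where $a$ is a fixed Schwartz function.

Let $P_{\le i}$ and $P_j$ be the spectral projections onto $|\eta|\le2^i$ and $2^{j-1}<|\eta|\le2^j$. We group the terms according to the product of length and frequency:

$$\sum_{i=0}^{J-1}A_{i,\theta}\tilde F=\sum_{i=0}^{J-1}A_{i,\theta}P_{\le i}\tilde F+\sum_{k=1}^{J}\Big(\sum_{i=0}^{J-1}A_{i,\theta}P_{i+k}\Big)\tilde F.\tag{5}$$

The right side involves $2J$ operators. We claim that for each of them there is $\lambda\ge1$ such that its multiplier $\mathfrak m(\xi,\eta,\theta)$ satisfies

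$$\sup_{\xi,\eta}\int_{-1}^1\big(\lambda|\mathfrak m|^2+\lambda^{-1}|\partial_\theta\mathfrak m|^2\big)\,d\theta=O(1).\tag{6}$$

For $A_{i,\theta}P_{\le i}$, both $\mathfrak m$ and $\partial_\theta\mathfrak m$ are bounded, and we take $\lambda=1$.

For the $k$-th bracket, at most one $i$ contributes at a given $(\xi,\eta)$, and for this $i$ we have $2^{k-1}<2^{-i}|\eta|\le2^k$. The substitution $z=2^{-i}(\xi+\theta\eta)$ gives
$$\int|\mathfrak m|^2d\theta\le2^{1-k}\|a\|_2^2,\qquad\int|\partial_\theta\mathfrak m|^2d\theta\le2^k\|a'\|_2^2 .$$
So (6) holds with $\lambda=2^k$.

For $\Phi\in C^1[-1,1]$ and $\lambda\ge1$,
$$\sup|\Phi|^2\le\tfrac12\int|\Phi|^2+2\int|\Phi||\Phi'|\le2\int\big(\lambda|\Phi|^2+\lambda^{-1}|\Phi'|^2\big).$$
Apply this in $\theta$ to each of the $2J$ terms of (5), integrate over $(\tau,\sigma)$, and use Plancherel's theorem with (6). The supremum over $\theta$ of the modulus of each term has $L^2$ norm $O(\|F\|_2)$. Summing proves the lemma. ■

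The next theorem isolates the geometry behind Section 4. Lebesgue measure is denoted by $|\cdot|$.

**Theorem 3.1** Let $E\subset R^2$. Suppose that for each $t\in E$ there are a unit vector $v$ and an integer $k\ge1$ such that $\operatorname{dist}(t+uv,E)\ge u^k$ for $0<u\le1/k$. Then $|E|=0$.

**Proof** Let $E_k$ consist of the $t\in\overline E$, $|t|\le k$, for which this inequality holds with a vector $(1,\theta)$, $|\theta|\le1$, in place of $v$. It is compact. The sets $E_k$ and their analogues for the other three coordinate directions cover $E$.

For small $\rho$ put $\delta=\rho^{k+1}$ and $U=\{0<\operatorname{dist}(\cdot,E_k)\le2\sqrt\rho\}$. Integrating over $\rho\le u\le\sqrt\rho$, we find $\mathcal N_\delta1_U\ge\frac12\log(1/\rho)$ on $E_k$. By Lemma 3.1,
$$|E_k|\le4c_0^2(k+1)^2|U|.$$
As $\rho\downarrow0$, the bounded sets $U$ decrease to the empty set. Hence $|E_k|=0$. ■

## Section 4 Stability for an equality affine in the parameter

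In this section $q=1$ and

$$h(x,t)=a(x)\cdot t-b(x),\qquad a,b\ \text{continuous}.\tag{7}$$

By adding a dummy parameter we may suppose $m\ge2$. For compact $W\subset C$, the set
$$A_W=\{t\mid S(t)\cap W\ne\emptyset\}$$
is closed. We write $\partial A_W$ for its boundary in $R^m$.

**Lemma 4.1** There is $\gamma>0$, depending only on $n$, with the following property. For every $(x_0,t_0)\in C\times R^m$ there are balls $X$ about $x_0$ and $B$ about $t_0$, and a constant $\Lambda$, such that

$$\mu(\delta):=\big|\{t\in B\mid\operatorname{dist}(t,\partial A_W)\le\delta\}\big|\le\Lambda(\log1/\delta)^{-\gamma}\tag{8}$$

for all compact convex $W\subset C\cap X$ and all $0<\delta\le1/2$.

**Proof** If $(x_0,t_0)\notin G$ and $X$ is small, all the sets $A_W$ miss a fixed neighbourhood of $t_0$, and (8) is trivial. So let $(x_0,t_0)\in G$.

*Step 1. Coordinates.* We may take $v\ne0$ in (Q). This is automatic if some inequality is active, and otherwise any nonzero $v\perp a(x_0)$ will do. An invertible linear change of $t$ affects only $B$ and $\Lambda$. We may therefore assume $v=e_1$ and $a(x_0)=e_m$.

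Write $t=(\tau,\sigma)\in R^{m-1}\times R$. For $x$ near $x_0$ the equality reads
$$\sigma=\varphi(x,\tau):=\beta(x)+\theta(x)\cdot\tau,$$
where $\beta,\theta$ are continuous and $\theta(x_0)=0$. Choose $X$, $B$ and $c,L>0$ so that on $X\times2B$:

- the $g_i$ are $L$-Lipschitz, and $|\theta|\le\min\{1,c/L\}$;
- the $g_i$ inactive at $(x_0,t_0)$ are negative;
- the other $g_i$ satisfy $g_i(x,t+ue_1)\le g_i(x,t)-2cu$ whenever $u\ge0$ and $t,\,t+ue_1\in2B$.

Let $\rho$ be small, and put $w=\rho^{n+1}$, $\delta=\rho^{n+2}$. All constants below, and the required smallness of $\rho$, are independent of $W$.

*Step 2. Removing thin images.* Cover $W$ by $O(\rho^{-n})$ nonempty compact convex pieces $Q\subset W$ of diameter at most $\rho$. Let
$$Z=\{(\tau,\sigma)\in B\mid\varphi(Q,\tau)\subset[\sigma-w,\sigma+w]\text{ for some }Q\}.$$
For fixed $Q$ and $\tau$, this condition confines $\sigma$ to an interval of length $2w$. Hence $|Z|=O(\rho)$.

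Fix $t=(\tau,\sigma)\in B\setminus Z$ within $\delta$ of a point $\bar t\in\partial A_W$. Take $x\in S(\bar t)\cap W$ and a piece $Q\ni x$. Then $|\varphi(x,\tau)-\sigma|\le2\delta<w$.

Since $t\notin Z$, at some point of $Q$ we have $|\varphi(\cdot,\tau)-\sigma|>w$. Move from $x$ along the segment towards that point, and stop at the first $x'$ with
$$\varphi(x',\tau)=\sigma+\epsilon w,\qquad\epsilon=\pm1 .$$
Thus $|\varphi(x'',\tau)-\sigma|\le w$ for all $x''\in[x,x']$.

*Step 3. A feasible strip.* Let $\rho^{1/2}\le u\le\rho^{1/3}$, $|\tau'-\tau-ue_1|\le\rho$ and $x''\in[x,x']$. The point $(x'',\tau',\varphi(x'',\tau'))$ is within $(c/L)u+6\rho$ of $(x,\bar t+ue_1)$. At this point each $g_i$ active at $(x_0,t_0)$ is therefore at most
$$-2cu+cu+6L\rho<0.$$
The other $g_i$ are negative as well, so the point is a feasible pair. By the intermediate value theorem,

$$(\tau',\sigma')\in A_W\quad\text{for all }\sigma'\text{ between }\varphi(x,\tau')\text{ and }\varphi(x',\tau').\tag{9}$$

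The signed width $\Delta(u)=\varphi(x',\tau+ue_1)-\varphi(x,\tau+ue_1)$ is affine in $u$, and $|\Delta(0)|\ge w/2$. Hence $|\Delta(u)|\ge w/4$ for all $u>0$ outside an interval of the form $(u_1,3u_1)$. Call $u\in[\rho^{1/2},\rho^{1/3}]$ *good* if it lies outside that interval.

Put $\vartheta=(\theta_1(x)+\theta_1(x'))/2\in[-1,1]$ and
$$\ell(u)=(\tau+ue_1,\ \sigma+\epsilon w/2+\vartheta u).$$
The last coordinate of $\ell(u)$ is within $\delta$ of the middle of the strip. Since $7\delta<w/8$, (9) shows that for good $u$ the ball of radius $3\delta$ about $\ell(u)$ lies in $A_W$.

For good $u$ and $|y|\le\delta$, the point $\ell(u)+ye_m$ is also within $\rho^{1/4}$ of both $t$ and $\bar t$. It therefore belongs to
$$U=\{t'\mid\delta<\operatorname{dist}(t',\partial A_W)\le\rho^{1/4},\ \operatorname{dist}(t',B)\le\rho^{1/4}\}.$$

*Step 4. Iteration.* Let $\mathcal N_\delta$ act in each plane parallel to $e_1$ and $e_m$. By Step 3,
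$$\mathcal N_\delta1_U\big(t+\tfrac12\epsilon we_m\big)\ge\tfrac16\log(1/\rho)-\log3\ge\frac{\log(1/\delta)}{7(n+2)} .$$
Only two translations occur here. Lemma 3.1, Chebyshev's inequality and Fubini's theorem give
$$\mu(\delta)\le|Z|+c_n|U|,\qquad c_n=98c_0^2(n+2)^2 .$$
On the other hand, $|U|\le\mu(\rho^{1/4})-\mu(\delta)+O(\rho^{1/4})$. With $\kappa=c_n/(1+c_n)<1$ and $\nu=4n+8$, we obtain
$$\mu(\delta)\le\kappa\,\mu(\delta^{1/\nu})+O(\delta^{1/\nu})$$
for all small $\delta$. Along $\delta_k=\delta_0^{\nu^k}$ this yields $\mu(\delta_k)=O(\kappa^k)$. Since $\mu$ is monotone, (8) follows with $\gamma=\log(1/\kappa)/\log\nu$. ■

**Theorem 4.1** Let (Q) hold, and let there be one equality, of the form (7). There is $\gamma'>0$, depending only on $n$, such that for almost every feasible $t$ and all $t'\neq t$ sufficiently near $t$, the set $S(t')$ is nonempty and

$$d_H(S(t'),S(t))\le2\Big(\log\frac1{|t'-t|}\Big)^{-\gamma'},\tag{10}$$

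where $d_H$ is the Hausdorff distance. In particular, $P_t$ is stable at almost every feasible $t$.

**Proof** Fix $t_0$. By Lemma 4.1 and compactness of $C$, there is a ball $B$ about $t_0$ on which (8) holds, with one constant, for all compact convex $W\subset C$ of sufficiently small diameter.

For each $k$, cover $C$ by $O(2^{kn})$ compact convex pieces $W\subset C$ of diameter at most $2^{-k}$. Put $\gamma'=\gamma/(n+1)$ and $\delta_k=\exp(-2^{k/\gamma'})$. By (8), the points of $B$ within $\delta_k$ of one of the corresponding sets $\partial A_W$ have measure $O(2^{-k})$.

Almost every $t\in B$ avoids these sets for all large $k$. For such $t$ and $k$, and $|t'-t|\le\delta_k$, the sets $S(t)$ and $S(t')$ meet exactly the same pieces. If $t$ is feasible, then $S(t')\ne\emptyset$ and $d_H(S(t'),S(t))\le2^{-k}$.

Choosing $k$ with $\delta_{k+1}<|t'-t|\le\delta_k$ gives (10). Countably many balls $B$ cover $R^m$. Finally, (10) makes every feasible pair over $t$ open, and Lemma 2.1 applies. ■

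## Section 5 Differential stability

We return to an arbitrary number of equalities, with $h\in C^1$.

**Lemma 5.1** Every regular feasible pair has a neighbourhood $O$ such that the points $(t',V(t'))$, for optimal pairs $(x',t')\in O$, lie on one Lipschitz hypersurface of $R^{m+1}$.

**Proof** Take a chart in which $\pi$ is a coordinate projection. Let $K$ be the cone of Lemma 2.2, and let $L$ be a Lipschitz constant of $f$ in this chart. Then
$$K'=\{(\pi w,r)\mid w\in K,\ r>L|w|\}$$
is a cone. For each of the points $\gamma=(t',V(t'))$, the set $\gamma+K'$ is an open subset of the epigraph of $V$. It therefore contains no point of the graph. Since $V(t')=f(x')$, these points form a set of small diameter when $O$ is small. Apply $(*)$. ■

**Lemma 5.2** Let $\Sigma\subset R^m\times R$ be a Lipschitz hypersurface. For almost every $t$ and every $(t,r)\in\Sigma$, we have $|r'-r|=O(|t'-t|)$ as $(t',r')\to(t,r)$ in $\Sigma$.

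**Proof** Parametrize $\Sigma$ by a bi-Lipschitz map $(\Phi_1,\Phi_2)$ on $R^m$. By Rademacher's theorem and the area formula [23], for almost every $t$ the map $\Phi_1$ has an invertible derivative at each $\zeta\in\Phi_1^{-1}(t)$. Near such a point, $|\zeta'-\zeta|=O(|\Phi_1(\zeta')-t|)$. ■

**Theorem 5.1** Let (Q) hold and $h\in C^1$.

(1) If $h\in C^{s_0}$, then for almost every feasible $t$ and every $0<\alpha<1/(d+1)$,
$$|V(t')-V(t)|=O(|t'-t|^\alpha)\qquad(t'\to t).$$

(2) $V$ is Fréchet differentiable at almost every feasible $t$ over which all optimal pairs are regular. In particular, it is differentiable at almost every feasible $t$ if $q=0$ or $h\in C^{d+1}$.

**Proof** Cover the regular feasible pairs by countably many neighbourhoods $O_j$ from Lemma 5.1, with hypersurfaces $\Sigma_j$. Discard the null sets of Lemma 5.2 for all $\Sigma_j$, of Lemma 2.3, and of Lemma 2.4 for all rational $\alpha$. For (1), also discard that of Theorem 2.1.

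At a remaining $t$, in either (1) or (2), $P_t$ is stable by Lemma 2.1. Cover the compact set of optimal pairs over $t$ by finitely many neighbourhoods, each of them either some $O_j$ or a neighbourhood as in Lemma 2.4 of an optimal pair of corank one. For $t'$ near $t$, take an optimal pair $z'$ over $t'$. It lies in one of these neighbourhoods.

Suppose $z'\in O_j$, so that $(t',V(t'))\in\Sigma_j$. Since $V$ is continuous at $t$ and $\Sigma_j$ is closed, this can happen for $t'$ arbitrarily near $t$ only if $(t,V(t))\in\Sigma_j$. Lemma 5.2 then gives $|V(t')-V(t)|=O(|t'-t|)$.

Suppose instead that $z'$ is near an optimal pair of corank one. Part (1) of Lemma 2.4 gives $V(t')\le V(t)+O(|t'-t|^\alpha)$, and part (2) gives $V(t)\le V(t')+O(|t'-t|^\alpha)$. This proves (1).

In (2) only the first case occurs, so $V$ is pointwise Lipschitz at $t$. Stepanov's theorem [23, 3.1.9], applied to $\min\{V,\,1+\max_Cf\}$, gives differentiability at almost every such point. If $h\in C^{d+1}$, the nonregular pairs have null image by Lemma 2.5 with $\beta=N$, $r=m-1$. ■

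**Remark** At a point of differentiability, the multiplier estimates of [1], [4], [5] become a formula by a standard argument. For every $x\in M(t)$ there are $\lambda_i\ge0$, zero for inactive $i$, and $\mu_j$ such that
$$(0,\nabla V(t))\in\big(\partial f(x)+N_C(x)\big)\times\{0\}+\sum\lambda_i\partial g_i(x,t)+\sum\mu_j\nabla h_j(x,t).$$
Indeed, $(x,t)$ locally minimizes $f(x')-\nabla V(t)\cdot t'+\varepsilon|t'-t|$ on $G$. Apply the multiplier rule of [8], normalize the multipliers, and let $\varepsilon\to0$. If the limiting multiplier of the objective were zero, pairing with $(0,v)$ from (Q) would give $\lambda=0$. The rank condition would then give $\mu=0$, contradicting the normalization.

## Section 6 Sharpness

The examples use a common construction. Take a large integer $b$, and put $\rho=1/(4b)$ and $Q_\emptyset=[0,1]^n$. For a cube $Q_\omega$ of side $\rho^k$, the interior of the concentric cube $\frac12Q_\omega$ contains $b^n$ disjoint closed cubes of side $\rho^{k+1}$. So any tree with at most $b^n$ children at each vertex can be realized by nested cubes. We write $|\omega|$ for the level of a vertex and $\omega^-$ for its parent.

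Let $\chi_\omega$ be rescaled copies of one smooth function with values in $[0,1]$, supported in $\operatorname{int}Q_\omega$ and equal to $1$ on $\frac34Q_\omega$. For vectors $z_\omega$ put

$$I[z](x)=z_\emptyset+\sum_{\omega\ne\emptyset}(z_\omega-z_{\omega^-})\chi_\omega(x).\tag{11}$$

**Lemma 6.1** Suppose $|z_\omega-z_{\omega^-}|=O(\rho^{s'|\omega|})$, where $s'\ge1$.

(1) $I[z]$ is Lipschitz, and is of class $C^s$ for $1\le s<s'$.

(2) If $x$ lies in all the cubes of an infinite branch, $I[z](x)$ is the limit of $z_\omega$ along that branch. If $Q_\omega$, $\omega\neq\emptyset$, is the last cube containing $x$, then $I[z](x)\in[z_{\omega^-},z_\omega]$. Otherwise $I[z](x)=z_\emptyset$.

**Proof** Terms of one level have disjoint supports, and on a neighbourhood of $Q_\omega$ the cutoffs of all ancestors equal $1$. This gives (2). It also shows that at each point at most one term has nonzero gradient, so the partial sums are uniformly Lipschitz. Finally, the terms of level $k$ have a sum of $C^s$ norm $O(\rho^{(s'-s)k})$. ■

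**Theorem 6.1** Let $q\ge1$, $d\ge0$ and $s\ge1$.

(1) If $s<s_0$, there is a program satisfying (Q), with $h\in C^s$ and linear $f$, for which $V$ is finite on an open set and discontinuous on a subset of it of positive measure. If $q\ge2$ and $s<1+d/2$, the constraints can be taken to be $x\in C$, $h_0(x)=t$.

(2) If $s<d+1$ and $1/(d+1)<\alpha\le1$, there is a program satisfying (Q), with $h\in C^s$, for which $V$ is not pointwise $\alpha$-Hölder, and hence not differentiable, at almost every feasible $t$. Its feasible parameters have positive measure.

(3) There are continuous functions $g_0,\beta,\theta$ on $C=[0,1]$ such that the program with constraints $g_0(x)\le\tau$, $\beta(x)+\theta(x)\tau=\sigma$ is unstable on a set of feasible $(\tau,\sigma)$ of positive measure, for every $f$.

**Proof** Adding a variable $x'\in[-1,1]$, a parameter $t'$ and the equality $x'=t'$ raises $q$ without changing $d$. So in (1) and (2) it suffices to treat the least relevant $q$.

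For (1), fix a compact nowhere dense set $E\subset[0,1]^2$ of positive measure. Let $C=[-2,1]\times[0,1]^{n-1}$ and $f(x)=-x_1$. Let $\kappa$ be smooth, with $\kappa=0$ on $[-1,\infty)$ and $\kappa(-2)=1$.

*(1), case $s<d$.* Here $q=1$ and $n=d+1$. Choose $s<s'<d$ and put $w=\lceil(4b)^{s'}\rceil$. For large $b$ we have $4bw\le b^n$.

Starting from $[0,1]^2$, repeatedly divide each closed rectangle into $4b$ columns and $w$ rows, keeping the rectangles that meet $E$. This defines a tree. Let $(\tau_\omega,\sigma_\omega)$ be the lower left corner of the rectangle $\omega$, and put $c_\omega=\tau_\omega+2\rho^{|\omega|}$. Then $c_\omega\le c_{\omega^-}$, and $g_0=I[c]$ is Lipschitz.

Take a smooth $\zeta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$\varphi_\omega(\tau)=(\sigma_\omega-\sigma_{\omega^-})\,\zeta\big((\tau-\tau_\omega)/\rho^{|\omega|}\big),\qquad\varphi(x,\tau)=\sum_{\omega\ne\emptyset}\varphi_\omega(\tau)\chi_\omega(x).$$
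Since $|\sigma_\omega-\sigma_{\omega^-}|=O(\rho^{s'|\omega|})$, the estimate in Lemma 6.1 gives $\varphi\in C^s$. Note that $\varphi_\omega(\tau)=0$ for $\tau\ge c_\omega$.

Suppose $g_0(x)\le\tau$ and $\sigma=\varphi(x,\tau)$. There are three possibilities.

- If $x$ lies in no cube of positive level, then $\sigma=0$.
- If $Q_\omega$, $\omega\neq\emptyset$, is the last cube containing $x$, then $\tau\ge c_\omega$. So $\sigma$ is the sum of $\varphi_{\omega'}(\tau)$ over the proper ancestors $\omega'\neq\emptyset$ of $\omega$.
- If $x$ belongs to an infinite branch, its rectangles shrink to a point $(\tau^*,\sigma^*)\in E$, and $g_0(x)=\tau^*$. For $\tau=\tau^*$ all the factors $\zeta$ along the branch equal $1$, and $\sigma=\sigma^*$. For $\tau>\tau^*$ only finitely many are nonzero.

Thus the set $A$ of all such $(\tau,\sigma)$ contains $E$, and is contained in the union of $E$ and countably many smooth graphs. By Baire's theorem the complement of $A$ is dense.

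Now impose the constraints
$$g_0(x)-3\kappa(x_1)\le\tau,\qquad\varphi(x,\tau)+\kappa(x_1)(3x_2-1)=\sigma .$$
Condition (Q) holds with $v=(1,\partial_\tau\varphi)$. The face $x_1=-2$ makes every $t\in(-1,2)^2$ feasible. We have $V\le0$ on $E$ and $V\ge1$ outside $A$. So $V$ is discontinuous at every point of $E$.

*(1), case $s<1+d/2$.* Here $q=2$ and $n=d+2\ge3$. Choose $s<s'<n/2$ and put $w=\lceil(4b)^{s'}\rceil$, so that $w^2\le b^n$ for large $b$. Repeatedly divide squares into $w^2$ equal squares, keeping those that meet $E$, and let $z_\omega$ be their lower left corners.

By Lemma 6.1, $I[z]\in C^s$. Its image contains $E$ and lies in the union of $E$ and countably many segments. The constraint
$$I[z](x)+\kappa(x_1)(3x_2-1,\,3x_3-1)=t$$
now gives the same conclusions as before.

*(2)* Here $q=1$, $n=d+1$ and $C=[0,1]^n$. Put $\ell=b^n$, choose $s<s'<n$, and take $b$ so large that $\ell^{-1}\le\rho^{s'}$ and $\rho\ell^\alpha>1$. Use the tree of all words in the digits $0,\dots,\ell-1$, with $z_\omega=\sum_j\omega_j\ell^{-j}$. The only constraint is $I[z](x)=t$, and the feasible parameters form $[0,1]$.

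Let $\tilde\chi_\omega$ be rescaled cutoffs supported in $\frac34Q_\omega$ and equal to $1$ on $\frac12Q_\omega$. Let $e(\cdot)\in\{0,1\}$ denote parity. The function
$$f=-\sum_{\omega\ne\emptyset}\rho^{|\omega|}e(\omega_{|\omega|})\tilde\chi_\omega$$
is Lipschitz, as in Lemma 6.1.

Let $t\in(0,1)$ be irrational, with digits $t_j$ in base $\ell$. Suppose that a feasible $x$ has a last cube $Q_\omega$, of level $k$. Then $\omega^-$ consists of the first $k-1$ digits of $t$. Also $\tilde\chi_\omega(x)=0$, since otherwise $t=z_\omega$ would be rational. So $f(x)=-\sum_{j<k}\rho^je(t_j)$.

The only other feasible point belongs to the infinite branch given by the digits of $t$. Hence
$$V(t)=-\sum_{j\ge1}\rho^je(t_j).$$
Changing the $k$-th digit by one changes $t$ by $\ell^{-k}$ and $V$ by $\rho^k$. The Hölder quotient $(\rho\ell^\alpha)^k$ is unbounded.

*(3)* By Nikodym [18], there is a set $T$ of full measure in the unit square such that through each of its points passes a line meeting $T$ nowhere else. We may take $T$ to be $\sigma$-compact. Then the pairs $(t,\theta)\in T\times[-1,1]$ for which $\{t+u(1,\theta)\mid u>0\}$ misses $T$ form a Borel set.

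Exchange the axes if necessary, and apply measurable selection and Lusin's theorem. We obtain a compact nowhere dense $E\subset T$ of positive measure with a continuous choice $\theta(t)$ of such slopes.

For $z=(g_0,\beta,\theta)\in R^3$, let $\mathcal R(z)$ be the ray $\{(\tau,\beta+\theta\tau)\mid\tau\ge g_0\}$. Put $e=(1,0,0)$ and
$$X=\{(\tau,\sigma-\theta(t)\tau,\theta(t))\mid t=(\tau,\sigma)\in E\},\qquad Y_k=X+[2^{-k-1},1]e .$$
These sets are compact, $\mathcal R(X)\cap T=E$, and $\mathcal R(Y_k)\cap T=\emptyset$.

For $k=0,1,\dots$ we choose $\delta_k\in(0,2^{-k}]$ and finite sets $T_k\subset T\setminus E$ in turn.

- Let $A_k$ be the union of the rays of the closed $\delta_k$-neighbourhood of $Y_k$. It is closed. By compactness, for small $\delta_k$ it misses $E\cup T_0\cup\dots\cup T_{k-1}$.
- Since $T\setminus E$ is dense in the square, we can then choose $T_k$ outside $A_0\cup\dots\cup A_k$ so that each point of $E$ is within $2^{-k}$ of $T_k$.

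Thus $\bigcup T_k$ misses $\mathcal R(X)$ and all the $A_j$, and accumulates at every point of $E$.

Replace $E$ by a compact subset of positive measure so that $\operatorname{diam}X\le\delta_0$. Form a tree of nonempty compact sets $X_\omega$, with $X_\emptyset=X$ and $\operatorname{diam}X_\omega\le\delta_{|\omega|}$, each being the union of its finitely many children. Choose $z_\omega\in X_\omega+2^{-|\omega|}e$. For $|\omega|=k+1$, the segment $[z_{\omega^-},z_\omega]$ has length $O(2^{-k})$ and lies within $\delta_k$ of $Y_k$.

Realize this tree by nested intervals in $[0,1]$ as before, now as short as the branching requires. The series (11) converges uniformly, and Lemma 6.1(2) still describes its values. Put $(g_0,\beta,\theta)=I[z]$. Every point of $E$ is feasible, and no point of $\bigcup T_k$ is. Hence the program is unstable throughout $E$. ■

**Remark** Theorem 4.1 therefore fails for two equalities affine in $t$, for one equality with general $C^1$ dependence on $t$, and for an inequality merely continuous in $x$. We do not know whether it extends to one equality which is polynomial in $t$. The method would require an analogue of Lemma 3.1 for polynomial curves. We do not claim that the modulus in (10) is optimal, and we have not decided the endpoint $\alpha=1/(d+1)$ in Theorem 5.1.

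## Reference

[1] Shi Guangyan and Ma Xiaoxian. Differential stability for parametric nonsmooth optimization. J. Math. Res. Exposition 10, No. 2, 1990.

[2] A. Auslender. Differentiable stability in non convex and non differentiable programming. Math. Prog. Study 10, 1979.

[3] J. Gauvin and F. Dubeau. Differential properties of the marginal function in mathematical programming. Math. Prog. Study 19, 1982.

[4] R. T. Rockafellar. Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming. Math. Prog. Study 17, 1982.

[5] B. Gollan. On the marginal function in nonlinear programming. Math. Oper. Res. 9, 1984.

[6] W. Mao and J. J. Ye. Directional subdifferentials of the value function in Asplund spaces. arXiv:2608.20241.

[7] J. Bolte, E. Pauwels and C. Traoré. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503.

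[8] F. H. Clarke. A new approach to Lagrange multipliers. Math. Oper. Res. 1, 1976.

[9] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4, 1979.

[10] A. Hauswirth, S. Bolognani, G. Hug and F. Dörfler. Generic existence of unique Lagrange multipliers in AC optimal power flow. arXiv:1806.06615.

[11] A. Daniilidis and C. H. J. Pang. Continuity of set-valued maps revisited in the light of tame geometry. arXiv:0905.0373.

[12] J. Bolte, A. Hochart and E. Pauwels. Qualification conditions in semi-algebraic programming. arXiv:1705.08219.

[13] H. Whitney. A function not constant on a connected set of critical points. Duke Math. J. 1, 1935.

[14] S. M. Bates and C. G. Moreira. De nouvelles perspectives sur le théorème de Morse–Sard. C. R. Acad. Sci. Paris 332, 2001; C. G. Moreira. Hausdorff measures and the Morse–Sard theorem. Publ. Mat. 45, 2001.

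[15] A. Ferone, M. V. Korobkov and A. Roviello. Morse–Sard theorem and Luzin N-property: a new synthesis result for Sobolev spaces. arXiv:1809.00423.

[16] G. Alberti, S. Bianchini and G. Crippa. Structure of level sets and Sard-type properties of Lipschitz maps. Ann. Sc. Norm. Super. Pisa 12, 2013.

[17] R. Kaufman. A singular map of a cube onto a square. J. Differential Geom. 14, 1979.

[18] O. Nikodym. Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. Fund. Math. 10, 1927.

[19] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math. 99, 1977.

[20] J. Bourgain. Besicovitch type maximal operators and applications to Fourier analysis. Geom. Funct. Anal. 1, 1991.

[21] M. Christ, J. Duoandikoetxea and J. L. Rubio de Francia. Maximal operators related to the Radon transform and the Calderón–Zygmund method of rotations. Duke Math. J. 53, 1986.

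[22] C. Demeter. Singular integrals along N directions in $R^2$. Proc. Amer. Math. Soc. 138, 2010.

[23] H. Federer. Geometric Measure Theory. Springer, 1969.

## 参数非光滑优化的几乎处处稳定性

在关于参数的 Mangasarian–Fromovitz 条件下，对紧凸集上具有 Lipschitz 目标函数和 Lipschitz 不等式约束的参数规划，本文确定了使最优值在几乎所有可行参数处连续或可微所需的等式约束的精确光滑度。若只有一个等式约束，且它关于参数是仿射的，则其系数连续即可保证几乎处处稳定。
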